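# Implicit Online Learning: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kulis & Bartlett (2010) gave a general regret bound for online learning with implicit updates. From it they derived $O(\sqrt T)$ regret for linear prediction and $O(\log T)$ regret for strongly convex losses. We give a short, self-contained proof. The general bound follows from one chord inequality, used twice. The linear prediction bound then needs only Taylor's theorem and one application of Cauchy–Schwarz. We also show that the latter bound is false as printed, because its local norm uses the Hessian at the end of the step. We prove it with the Hessian at an intermediate point and the original constants, and we recover the printed rate for the standard potentials.

## 1. Introduction

In online convex programming, a learner commits to a point $w_t$ and is then charged $\ell_t(w_t)$ for a convex loss $\ell_t$. An *implicit* algorithm (Kivinen & Warmuth, 1997) chooses its next point by minimizing the loss itself plus a divergence from $w_t$. Kulis & Bartlett (2010), referred to below as KB, bound the regret of this algorithm in terms of the fraction of the objective that remains after the minimization (their Theorem 3.2). Their principal application is $O(\sqrt T)$ regret for the squared loss with an arbitrary Legendre potential (their Theorem 4.2).

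Our aim is to prove these results with as little machinery as possible. The usual analysis starts from the equation that the update satisfies. We work only with values of the objective, and never differentiate or linearize the loss in deriving either bound. The contributions are as follows, with theorems numbered as in KB.

- We prove the general bound exactly as stated, from a lemma with a one-line proof (Theorem 3.2). The losses need not be differentiable.
- We prove the bound $2\sqrt{DGT}$ for linear prediction, including the refinement by the factors $1/(1+\eta_t\gamma_t)$ (Theorem 4.2).
- Our Theorem 4.2 differs from the printed one in the point at which the Hessian is evaluated. Some change is unavoidable: under the printed hypotheses, regret can grow arbitrarily fast (Proposition 4.3). We show that those hypotheses do give $O(\sqrt T)$ for the Euclidean, Burg and LogDet potentials, and for the entropy when gradients are bounded.
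- We obtain the logarithmic bound from the same lemma (Theorem 4.5).

## 2. Implicit Updates: Background and Related Work

We first fix notation and then describe the existing proofs.

### 2.1. Notation and Setting

Let $\phi$ be a function of Legendre type on a finite-dimensional inner product space, and let

$$D_\phi(u,v)=\phi(u)-\phi(v)-(u-v)^T\nabla\phi(v)\ \ge 0$$

be its Bregman divergence. For a positive definite $S$, write $\|x\|_S^2=x^TSx$.

The feasible set $F\subseteq\operatorname{dom}\phi$ is convex, and each loss $\ell_t$ is finite and convex on $\operatorname{dom}\phi$. Given learning rates $\eta_t>0$, the algorithm forms

$$f_t(w)=D_\phi(w,w_t)+\eta_t\ell_t(w) \tag{1}$$

and sets

$$\tilde w_{t+1}=\operatorname*{argmin}_{w\in\operatorname{dom}\phi}f_t(w),\qquad w_{t+1}=\operatorname*{argmin}_{w\in F}D_\phi(w,\tilde w_{t+1}). \tag{2}$$

As in KB, the algorithm is taken to be well defined: these points exist and lie in $\operatorname{int}\operatorname{dom}\phi$. We fix any $w_*\in F$, for instance the best point in hindsight, and put

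$$R_T=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(w_*)\big),\qquad d_t=D_\phi(w_*,w_t).$$

### 2.2. Earlier Analyses

KB treat the squared loss by differentiating the optimal value of (1) twice with respect to the label, which requires the conjugate of $\phi$ and implicit differentiation of the update. Later analyses proceed through follow-the-regularized-leader (McMahan, 2010), stability (Saha et al., 2012), or a general regret decomposition (Joulani et al., 2017).

The closest work, and the shortest we know, is that of Song et al. (2018) and Campolongo & Orabona (2020), who adapt the analysis of mirror descent. They assume a strongly convex potential and minimize $f_t$ directly over $F$. To cover (2) with a general potential, one adds a projection step and the standard local-norm argument (Orabona, 2019, Section 6.5). The table compares the resulting proof with ours.

| Task | Mirror descent route | This paper |
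|---|---|---|
| Implicit step | First-order optimality condition, subgradient inequality at $\tilde w_{t+1}$, three-point identity | Chord inequality |
| Projection | Generalized Pythagorean theorem | The same inequality |
| Decrease of $f_t$ | Linearization at $w_t$, Taylor's theorem, Fenchel–Young | Taylor's theorem, Cauchy–Schwarz |

Besides taking more steps, the mirror descent route loses the factor $1/(1+\eta_t\gamma_t)$ when it linearizes. Song et al. obtain this factor separately for the Euclidean potential.

Our ingredients are classical, and the simplification lies in how few are needed. The statement of Lemma 3.1 is the three-point property of Chen & Teboulle (1993); see also Tseng (2008), and Chewi (2026, Section 10.3) for such an inequality in an online analysis. We prove it with the chord-and-limit device traditionally used to derive optimality conditions (Ekeland & Temam, 1976, Chapter II), applied so that it gives the conclusion directly. The intermediate Hessian comes from the local-norm argument. The summations over $t$ are those of Zinkevich (2003) and Hazan et al. (2007).

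## 3. A General Lemma and Regret Bound

The function $D_\phi(\cdot,v)$ vanishes to first order at $v$. Subtracting it from a function minimized at $v$ therefore leaves $v$ a minimizer, provided the difference is convex.

**Lemma 3.1.** *Let $C\subseteq\operatorname{dom}\phi$ be convex, and let $g:C\to\mathbb R$ be such that $g-\phi$ is convex. If $v\in\operatorname{int}\operatorname{dom}\phi$ minimizes $g$ over $C$, then*

$$g(u)\ge g(v)+D_\phi(u,v)\qquad\text{for all }u\in C.$$

*Proof.* The function $h=g-D_\phi(\cdot,v)$ is convex and $h(v)=g(v)$. With $v_\epsilon=v+\epsilon(u-v)$ and $\epsilon\downarrow0$,

$$h(u)-h(v)\ \ge\ \frac{h(v_\epsilon)-h(v)}{\epsilon}\ \ge\ -\frac{D_\phi(v_\epsilon,v)}{\epsilon}\ \longrightarrow\ 0,$$

by convexity, the minimality of $v$, and the definition of $\nabla\phi(v)$, in that order. □

Both minimizations in (2) are of this kind, so the general bound follows. When $\ell_t(w_t)>0$, the condition on $\alpha_t$ below is KB's condition $\alpha_t\le f_t(\tilde w_{t+1})/f_t(w_t)$.

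**Theorem 3.2.** *If $\alpha_tf_t(w_t)\le f_t(\tilde w_{t+1})$ for each $t$, then*

$$R_T\le\sum_{t=1}^T\Big((1-\alpha_t)\ell_t(w_t)+\frac{d_t-d_{t+1}}{\eta_t}\Big).$$

*Proof.* Apply Lemma 3.1 to $f_t$ on $\operatorname{dom}\phi$, and then to the non-negative function $D_\phi(\cdot,\tilde w_{t+1})$ on $F$:

$$d_t+\eta_t\ell_t(w_*)=f_t(w_*)\ \ge\ f_t(\tilde w_{t+1})+D_\phi(w_*,\tilde w_{t+1})\ \ge\ \alpha_t\eta_t\ell_t(w_t)+d_{t+1}.$$

Divide by $\eta_t$, rearrange, and sum over $t$. □

## 4. Special Cases

It remains to estimate how far $f_t$ can fall in one step. We do this for the squared loss and then for strongly convex losses.

### 4.1. Linear Prediction

Let $\ell_t(w)=\frac12(w^Tx_t-y_t)^2$. Since the statement involves inverse Hessians, we take $\phi$ to be twice differentiable with positive definite Hessian on the interior of its domain. Put $\Delta_t=w_t-\tilde w_{t+1}$. By Taylor's theorem, there is a point $z_t$ on the segment from $w_t$ to $\tilde w_{t+1}$ such that

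$$2D_\phi(\tilde w_{t+1},w_t)=\|\Delta_t\|^2_{S_t^{-1}},\qquad S_t=[\nabla^2\phi(z_t)]^{-1}. \tag{3}$$

Let $\gamma_t=\|x_t\|_{S_t}^2$.

**Lemma 4.1.** *The choice $\alpha_t=1/(1+\eta_t\gamma_t)$ satisfies $\alpha_tf_t(w_t)\le f_t(\tilde w_{t+1})$.*

*Proof.* Let $r=w_t^Tx_t-y_t$ and $s=\tilde w_{t+1}^Tx_t-y_t$. Cauchy–Schwarz for the vectors $(S_t^{1/2}x_t,\ \eta_t^{-1/2})$ and $(S_t^{-1/2}\Delta_t,\ \eta_t^{1/2}s)$ gives

$$r^2=(x_t^T\Delta_t+s)^2\le\Big(\gamma_t+\frac1{\eta_t}\Big)\Big(\|\Delta_t\|^2_{S_t^{-1}}+\eta_ts^2\Big)=2\Big(\gamma_t+\frac1{\eta_t}\Big)f_t(\tilde w_{t+1}).$$

Multiply by $\eta_t/2$, noting that $f_t(w_t)=\eta_tr^2/2$. □

**Theorem 4.2.** *Suppose that $\|\nabla\ell_t(w_t)\|^2_{S_t}\le G$ and $d_t\le D$ for all $t\le T$, and that the $\eta_t$ are non-increasing. Then*

$$R_T\le\frac D{\eta_T}+\frac G2\sum_{t=1}^T\frac{\eta_t}{1+\eta_t\gamma_t}.$$

*In particular, $\eta_t=c/\sqrt t$ gives $R_T\le(D/c+cG)\sqrt T$, which equals $2\sqrt{DGT}$ for $c=\sqrt{D/G}$.*

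*Proof.* Use Lemma 4.1 in Theorem 3.2. Since $2\gamma_t\ell_t(w_t)=\|\nabla\ell_t(w_t)\|^2_{S_t}$, and with the convention $1/\eta_0=0$,

$$(1-\alpha_t)\ell_t(w_t)\le\frac{G\eta_t}{2(1+\eta_t\gamma_t)},\qquad \sum_{t=1}^T\frac{d_t-d_{t+1}}{\eta_t}\le\sum_{t=1}^Td_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\le\frac D{\eta_T}.$$

The last claim uses $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. □

This completes the proof of the two main bounds.

### 4.2. The Endpoint Hessian: A Counterexample and Examples

KB state Theorem 4.2 with $\tilde S_t=[\nabla^2\phi(\tilde w_{t+1})]^{-1}$ in place of $S_t$. Their hypotheses are thus

$$\|\nabla\ell_t(w_t)\|^2_{\tilde S_t}\le G,\qquad d_t\le D. \tag{4}$$

They also mention the option of maximizing $\gamma_t$ over the whole domain. That version follows from our Theorem 4.2, since the maximum dominates the value at $z_t$. The endpoint version is false, already for the entropy in one dimension. We are not aware of an earlier record of this.

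**Proposition 4.3.** *Let $\phi(w)=w\log w-w$, $F=[1,2]$, $w_1=2$ and $x_t=1$. For every positive sequence $(\eta_t)$ and every real sequence $(a_T)$, there are labels $y_t$ such that (4) holds with $G=2$ and $D=1/2$ for every $w_*\in F$, while the regret against the best point of $F$ is at least $a_T$ for every $T$.*

The proof is in the appendix. The idea is that a large residual sends $\tilde w_{t+1}$ to a region where the inverse Hessian is tiny, so that (4) fails to register the residual. The gap in KB is in their Lemma 4.1. Its concavity argument needs $\alpha_t\le1/(1+\eta_t\gamma_t)$ as the label ranges from $w_t^Tx_t$ to $y_t$. Their $\gamma_t$ varies with the label, and their choice of $\alpha_t$ ensures the condition only at $y_t$.

The printed hypotheses do suffice whenever $S_t\preceq\kappa\tilde S_t$ for a constant $\kappa$, because Theorem 4.2 then applies with $\kappa G$. To check this in examples, note that $f_t(\tilde w_{t+1})\le f_t(w_t)$ forces $|s|\le|r|$ in the notation of Lemma 4.1. Hence $\nabla f_t(\tilde w_{t+1})=0$ reads

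$$\nabla\phi(w_t)=\nabla\phi(\tilde w_{t+1})+\theta_t\eta_t\nabla\ell_t(w_t)\qquad\text{for some }|\theta_t|\le1. \tag{5}$$

**Squared Euclidean Distance:** Here $S_t=\tilde S_t=I$, so Theorem 4.2 is exactly the printed statement.

**Relative Entropy:** Here $S_t=\operatorname{diag}(z_t)$ and $\tilde S_t=\operatorname{diag}(\tilde w_{t+1})$. Suppose that $\|\nabla\ell_t(w_t)\|_\infty\le L$, as is the case for bounded data on the simplex, and that $\eta_t=c/\sqrt t$. By (5), $w_t\le e^{cL}\tilde w_{t+1}$ coordinatewise, and the same bound then holds for $z_t$. We may take $\kappa=e^{cL}$, so (4) gives $O(\sqrt T)$ regret.

The Burg and LogDet potentials need no additional assumption and are treated in Section 5.

### 4.3. Strongly Convex Losses

Let $\phi=\frac12\|\cdot\|_2^2$, and suppose each loss is $H$-strongly convex, meaning that $\ell_t-H\phi$ is convex. Then a larger multiple of the divergence can be subtracted from $f_t$.

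**Lemma 4.4.** *At each step, $f_t(w_*)\ge f_t(\tilde w_{t+1})+(1+\eta_tH)\,d_{t+1}$.*

*Proof.* Apply Lemma 3.1 to $f_t$ with the potential $(1+\eta_tH)\phi$, and use $D_\phi(w_*,\tilde w_{t+1})\ge d_{t+1}$ as before. □

**Theorem 4.5.** *If $\|\nabla\ell_t(w_t)\|_2^2\le G$ and $\eta_t=1/(Ht)$, then*

$$R_T\le\frac G{2H}\log(T+1)+\frac H2\|w_*-w_1\|_2^2 .$$

The summation is in the appendix. KB's bound has an extra term that depends on an upper bound for $\nabla^2\ell_t$. That this term can be dropped was already shown by Song et al. (2018) for their form of the update.

## 5. Application: LogDet Metric Learning

In KB's application to metric learning, $\phi(W)=-\log\det W$ on positive definite matrices and $\ell_t(W)=\frac12(\operatorname{tr}(WX_t)-y_t)^2$, with $X_t$ symmetric. Their $O(\sqrt T)$ guarantee holds here under the printed hypotheses. The reason is the familiar stability of the Hessian of a self-concordant function (Nesterov & Nemirovskii, 1994), which we verify directly.

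**Corollary 5.1.** *For the LogDet potential, (4) and $\eta_t=c/\sqrt t$ imply*

$$R_T\le\Big(\frac Dc+4cG\Big)\sqrt T+\sum_{t\le T,\ t<4c^2G}\ell_t(W_t).$$

*The last sum has fewer than $4c^2G$ terms, and is empty if $c\le1/(2\sqrt G)$.*

*Proof.* Let $A=\nabla\ell_t(W_t)$ and $V=\tilde W_{t+1}$, and let $Z$ be the intermediate point in (3). The inverse Hessian at $V$ is the map $B\mapsto VBV$, so (4) says that $\|V^{1/2}AV^{1/2}\|_F^2\le G$. For $t\ge4c^2G$, equation (5) gives

$$V^{1/2}W_t^{-1}V^{1/2}=I-\theta_t\eta_tV^{1/2}AV^{1/2}\succeq\tfrac12I .$$

Thus $W_t\preceq2V$, and so $Z\preceq2V$. Since $AZA$ and $AVA$ are positive semi-definite,

$$\|A\|_{S_t}^2=\operatorname{tr}(AZAZ)\le2\operatorname{tr}(AZAV)\le4\operatorname{tr}(AVAV)\le4G.$$

Now sum as in Theorem 4.2, using $(1-\alpha_t)\ell_t(W_t)\le\ell_t(W_t)$ for $t<4c^2G$. □

Restricting the argument to diagonal matrices gives the same result for the Burg entropy, and hence for non-negative linear regression.

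## Appendix: Proofs

**Proof of Proposition 4.3.** Since $\phi''\le1$ on $F$, the divergence between any two points of $F$ is at most $1/2$. We have $\tilde S_t=\tilde w_{t+1}$, the projection is clipping to $[1,2]$, and $\tilde w_{t+1}$ is the unique positive solution of

$$\tilde w_{t+1}=w_t\exp\big(-\eta_t(\tilde w_{t+1}-y_t)\big).$$

We choose the labels inductively so that $w_t\in(1,2]$ for odd $t$ and $w_t=1$ for even $t$.

For odd $t$, take $y_t=-M$ with $M>0$. Then $\tilde w_{t+1}\le2e^{-\eta_tM}$, and

$$\|\nabla\ell_t(w_t)\|^2_{\tilde S_t}\le2(2+M)^2e^{-\eta_tM},\qquad \ell_t(w_t)-\ell_t(1)\ge(w_t-1)M.$$

Choose $M$ so large that $\tilde w_{t+1}<1$, the first bound is at most $2$, and the second is at least $\max(a_t,a_{t+1})$. Then $w_{t+1}=1$.

For even $t$, take $y_t=2$. The equation $\log\tilde w_{t+1}=\eta_t(2-\tilde w_{t+1})$ places $\tilde w_{t+1}$ in $(1,2)$, so $w_{t+1}=\tilde w_{t+1}$. Moreover $\|\nabla\ell_t(w_t)\|^2_{\tilde S_t}=\tilde w_{t+1}\le2$ and $\ell_t(w_t)=\ell_t(1)$.

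Against the point $1$, every round contributes non-negative regret, and the last odd round up to $T$ contributes at least $a_T$. The regret against the best point of $F$ is no smaller. □

**Proof of Theorem 4.5.** Let $\delta_t=(f_t(w_t)-f_t(\tilde w_{t+1}))/\eta_t$. Dividing Lemma 4.4 by $\eta_t=1/(Ht)$ gives

$$\ell_t(w_t)-\ell_t(w_*)\le\delta_t+Ht\,d_t-H(t+1)\,d_{t+1},$$

so $R_T\le Hd_1+\sum_t\delta_t$. With $\Delta_t=w_t-\tilde w_{t+1}$, strong convexity and completing the square give

$$\delta_t\le\nabla\ell_t(w_t)^T\Delta_t-\frac{H(t+1)}2\|\Delta_t\|_2^2\le\frac G{2H(t+1)}.$$

Finally, $\sum_{t\le T}1/(t+1)\le\log(T+1)$. □

KB do not specify the points at which their gradient bound is assumed. If it is assumed only at $\tilde w_{t+1}$, together with their condition $\nabla^2\ell_t\preceq hI$, one bounds $\delta_t$ as they do. Expanding $f_t$ about its minimizer gives $\eta_t\delta_t\le\frac12(1+\eta_th)\|\Delta_t\|_2^2$, where $\Delta_t=\eta_t\nabla\ell_t(\tilde w_{t+1})$. Hence $\delta_t\le\frac G2(\eta_t+h\eta_t^2)$, and the same sum yields their bound

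$$R_T\le\frac G{2H}(1+\log T)+\frac{Gh}{H^2}+\frac H2\|w_*-w_1\|_2^2 .$$
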